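# Uniqueness of personal equilibrium for DC pension investment under a weighted utility with Tversky–Kahneman gains and losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a DC pension manager in a Black–Scholes market with a minimum guarantee. Her utility is a weighted sum of a concave utility, finite at the guarantee, and an S-shaped gain–loss utility. Her reference point is the distribution of her own terminal wealth, as in the personal equilibrium of Kőszegi and Rabin. For piecewise linear gain–loss utility, such equilibria are known to be non-unique. We prove that for the Tversky–Kahneman power function there is exactly one, for every positive weight, every loss aversion coefficient and all exponents in $(0,1)$. This holds when gains are measured in CRRA utility. It also holds when they are measured in money, if the concave utility has a convex derivative and at most sublinear power growth. The equilibrium terminal wealth has no atoms and no gaps, and the guarantee binds with probability zero. The proof combines a Wiener–Hopf factorization of marginal gain–loss utility with a Kato inequality. In the CRRA case with loss aversion, letting the exponents tend to one selects an explicit equilibrium of the piecewise linear model.

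**Keywords:** DC pension plan, weighted utility, personal equilibrium, diminishing sensitivity, Wiener–Hopf factorization.

## 1. Introduction

The S-shaped utility of Tversky and Kahneman (1992) is widely used to model defined contribution (DC) pension managers, see Guan and Liang (2016) and Dong and Zheng (2020). Dong et al. (2021) let the manager care about the level of wealth as well. They maximize a weighted sum of a concave and an S-shaped utility under a portfolio insurance (PI) constraint. As in Carpenter (2000) and Berkelaar et al. (2004), the solution contains a gamble: terminal wealth skips an interval around the reference point and equals the guarantee with positive probability. The position of the gap depends on a reference point that the model does not explain.

Kőszegi and Rabin (2006, 2007) explain the reference point for weighted utilities of this kind. It is the distribution of the outcome the agent expects, and a plan is a *personal equilibrium* if it is optimal against its own distribution. The weakness of this concept is multiplicity. For piecewise linear gain–loss utility, Guasoni and Meireles-Rodrigues (2020) find multiple equilibria in a one-period market. Guasoni and Meireles-Rodrigues (2024) characterize the equilibria in a complete market. When reference dependence is strong, wealth has atoms, called anchors, and these need not be unique. Carassus and Rásonyi (2025) prove existence in incomplete discrete-time markets for a smooth concave gain–loss function. None of these results covers the Tversky–Kahneman function, which is non-concave and has infinite slope at zero. De Giorgi and Post (2011) and He and Strub (2022) study other mechanisms of reference point formation.

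Our main result, Theorem 3.6, is that with the Tversky–Kahneman function the personal equilibrium in the Black–Scholes market exists and is unique. No smallness condition is placed on the weight or on loss aversion. The equilibrium has neither the gap produced by a fixed reference point nor the anchors produced by linear gains and losses. We need a concave utility that is finite at the guarantee, a growth bound, and convexity of marginal utility on each side of the reference point in a suitable coordinate. The precise conditions are in Assumption 2.2, which allows a class of gain–loss functions with completely monotone derivatives. They cover the power specification of Dong et al. (2021) and the Kőszegi–Rabin specification with CRRA utility.

Existence follows from a standard fixed point argument. The new steps are the absence of gaps and uniqueness. Equilibria solve a nonlinear integral equation with a non-symmetric singular kernel, and loss aversion gives the usual energy argument the wrong sign. We factor the kernel, using the Wiener–Hopf theory of Rogers (1983) and Kwaśnicki (2019). The factored equation has the structure needed for the $L^1$ method of Kato (1972) and Brezis and Strauss (1973), which shows that two equilibrium distributions cannot cross.

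Section 2 sets up the model. Section 3 proves the main result and derives the trading strategy. Section 4 identifies the equilibrium selected in the piecewise linear limit. Section 5 concludes. The appendix proves Lemmas 3.1 and 3.4 and Proposition 3.5.

## 2. The model

Let $W$ be a standard Brownian motion on $[0,T]$ with its augmented natural filtration. The bond and the stock satisfy
$$dS_0(t)=rS_0(t)\,dt,\qquad dS_1(t)=S_1(t)(\mu\,dt+\sigma\,dW(t)),$$
where $\mu>r>0$ and $\sigma>0$. Put $\vartheta=(\mu-r)/\sigma$. The fund starts from $x_0\ge0$ and receives contributions at a constant rate $c\ge0$. If the amount $\pi(t)$ is held in the stock, then
$$dX^\pi(t)=(rX^\pi(t)+c)\,dt+\sigma\pi(t)(dW(t)+\vartheta\,dt).\tag{2.1}$$
The value of future contributions is $H(t)=\frac cr(1-e^{-r(T-t)})$, and the pricing kernel is $\xi(t)=e^{-(r+\vartheta^2/2)t-\vartheta W(t)}$. We write $\xi=\xi(T)$ and denote its distribution function by $F$. Let $L\ge0$ be the guarantee, and assume throughout that
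$$w:=x_0+H(0)>Le^{-rT}.$$

**Definition 2.1.** *A progressively measurable $\pi$ is admissible if, almost surely, $\int_0^T\pi^2dt<\infty$, $X^\pi+H\ge0$ on $[0,T]$, and $X^\pi(T)\ge L$.*

By the martingale method (Cox and Huang, 1989), admissible terminal wealths belong to
$$\mathcal X=\{X\ \mathcal F_T\text{-measurable}:\ X\ge L,\ E[\xi X]\le w\}.$$
Each $X\in\mathcal X$ with $E[\xi X]=w$ is replicated by a unique admissible strategy. We therefore optimize over $\mathcal X$.

The utility of wealth $x\ge L$ at reference level $\theta\ge L$ is
$$U(x,\theta)=a\,g\big(m(x)-m(\theta)\big)+b\,u(x),\qquad 0<a\le1,\quad b=1-a.\tag{2.2}$$
Here $u$ is the concave utility, $g$ is the gain–loss utility, and $m$ is the scale on which gains are measured. Recall that a smooth function $f$ on $(0,\infty)$ is completely monotone if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$.

**Assumption 2.2.**

1. $g$ is continuous, $g(0)=0$, and $k=g'>0$ on $\mathbb R\setminus\{0\}$. Both $k(t)$ and $k(-t)$ are completely monotone in $t>0$, and $k(0+)=\infty$.
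2. $u,m:[L,\infty)\to\mathbb R$ are continuous and concave, with continuous positive derivatives on $(L,\infty)$, and $u'/m'$ is nonincreasing. With $\Delta=m(x)-m(L)$, the function
$$\Theta(x)=a[g(\Delta)-g(-\Delta)]+b[u(x)-u(L)]$$
is $O(x^q)$ as $x\to\infty$, for some $q\in(0,1)$.
3. There is a continuous, strictly increasing $\chi$ on $(L,\infty)$ such that, for each $\theta\ge L$, the derivative $U_x(x,\theta)$ is a strictly convex function of $\chi(x)$ on $(L,\theta)$ and on $(\theta,\infty)$.

**Example 2.3.** Let $g$ be the Tversky–Kahneman function
$$g(t)=\begin{cases}t^{\gamma_2},&t\ge0,\\-B(-t)^{\gamma_1},&t<0,\end{cases}\qquad \gamma_1,\gamma_2\in(0,1),\quad B>0.\tag{2.3}$$
Assumption 2.2 holds in each of the following cases.

*Case A (gains in money).* Let $m(x)=x$. Let $u$ be continuous on $[L,\infty)$, with $u'$ positive, nonincreasing and convex, and with $u(x)=O(x^q)$ for some $q\in(0,1)$. Take $\chi(x)=x$. For fixed $\theta$ and $u(x)=x^p$, this is the utility used in Section 4 of Dong et al. (2021).

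*Case B (gains in utility).* Let $m=u$ and $u'(x)=x^{p-1}$ with $p<1$, and let $L>0$ if $p\le0$. This is the Kőszegi–Rabin form. Take $\chi(x)=\log x$. The function $\log|u(e^t)-u(\theta)|$ is concave in $t$ on each side of $\log\theta$. Hence, for $\gamma\in(0,1)$, the logarithm of $e^{(p-1)t}|u(e^t)-u(\theta)|^{\gamma-1}$ is convex there, and it is constant on no interval. This gives condition 3.

For a reference distribution $G$ on $[L,\infty)$, define
$$V_G(x)=\int[U(x,\theta)-U(L,\theta)]\,dG(\theta),\qquad x\ge L.\tag{2.4}$$
Subtracting $U(L,\theta)$ does not affect the manager's choice. Since $k$ is monotone on each half-line, its integral over any interval of length $\Delta$ is at most $g(\Delta)-g(-\Delta)$. So the integrand in (2.4) lies in $[0,\Theta(x)]$, and $V_G$ is continuous and strictly increasing, with $0\le V_G\le\Theta$. Hölder's inequality gives
$$E[X^q]\le C_0:=w^q\big(E[\xi^{-q/(1-q)}]\big)^{1-q},\qquad X\in\mathcal X,\tag{2.5}$$
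so $E[V_G(X)]$ is finite on $\mathcal X$.

**Definition 2.4.** *A terminal wealth $X\in\mathcal X$ with distribution $G$ is a personal equilibrium if $E[V_G(X)]\ge E[V_G(Y)]$ for all $Y\in\mathcal X$.*

## 3. Equilibrium trading strategy under PI constraint

Assumption 2.2 is in force in this section. We begin with the best response to a given utility, which is the usual pointwise Lagrangian argument.

Let $\mathcal V$ be the set of continuous, strictly increasing $V$ on $[L,\infty)$ with $0\le V\le\Theta$. For $V\in\mathcal V$ and $y>0$, put
$$M_V(y)=\operatorname*{arg\,max}_{x\ge L}\{V(x)-xy\},\qquad I_V(y)=\min M_V(y).$$
The next lemma uses only that $\Theta$ is continuous, vanishes at $L$, and is $O(x^q)$.

**Lemma 3.1.** *Let $V\in\mathcal V$.*

*(i) If $y<y'$, then $\min M_V(y)\ge\max M_V(y')$. Moreover, $I_V(0+)=\infty$, $I_V(\infty)=L$, and $I_V(y)\le C(1+y^{-1/(1-q)})$ with $C$ independent of $V$.*

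*(ii) There is a multiplier $\beta>0$ with $E[\xi I_V(\beta\xi)]=w$. For any such $\beta$, $I_V(\beta\xi)$ is the almost surely unique maximizer of $E[V(X)]$ over $\mathcal X$.*

*(iii) Let $V_n\in\mathcal V$ converge pointwise to $V$, with multipliers $\beta_n$. Along a subsequence, $\beta_n$ converges to a multiplier $\beta$ for $V$, and $I_{V_n}(\beta_n\zeta)\to I_V(\beta\zeta)$ whenever $M_V(\beta\zeta)$ is a singleton. This holds for all but countably many $\zeta>0$.*

*Proof.* See Appendix. □

**Proposition 3.2.** *A personal equilibrium exists.*

*Proof.* The set $\mathcal K$ of distributions on $[L,\infty)$ with $\int\theta^qdG\le C_0$ is convex, weakly compact and metrizable. Map $G\in\mathcal K$ to the distribution of the maximizer for $V_G$. By (2.5), the image lies in $\mathcal K$. The integrand in (2.4) is bounded and continuous in $\theta$, so $G_n\to G$ implies $V_{G_n}\to V_G$ pointwise. Lemma 3.1(iii), applied to an arbitrary subsequence, shows that the map is continuous. The Schauder–Tychonoff theorem gives a fixed point. □

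A general $V_G$ is not concave. The next result shows that it is concave in equilibrium.

**Proposition 3.3.** *Let $X$ be a personal equilibrium with distribution $G$ and multiplier $\beta$. Then $G$ has no atoms, and $V_G$ is strictly concave and continuously differentiable on $(L,\infty)$. The function $I=I_{V_G}=(V_G')^{-1}$ is a decreasing homeomorphism of $(0,\infty)$ onto $(L,\infty)$, and*
$$X=I(\beta\xi)=G^{-1}(1-F(\xi)).$$
*For almost every $x>L$,*
$$a\,m'(x)\int k\big(m(x)-m(\theta)\big)\,dG(\theta)+b\,u'(x)=\beta F^{-1}(1-G(x)).\tag{3.1}$$

*Proof.* Write $M=M_{V_G}$. By Lemma 3.1, $X=I(\beta\xi)$.

*Step 1: no atoms.* If $x\in M(y)$ and $\varepsilon>0$, then
$$y\varepsilon\ge V_G(x+\varepsilon)-V_G(x)\ge a\,G(\{x\})\,g\big(m(x+\varepsilon)-m(x)\big).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $k(0+)=\infty$ and $m'(x+)>0$, we get $G(\{x\})=0$. Any atom of $G$ would belong to some $M(y)$, so there is none. The first inequality and Fatou's lemma also give
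$$\int U_x(x,\theta)\,dG(\theta)\le y,\qquad x\in M(y),\ x>L.\tag{3.2}$$

*Step 2: no gaps.* Suppose that $x_1<x_2$ both belong to $M(y)$. By Lemma 3.1(i), $X\notin(x_1,x_2)$ unless $\beta\xi=y$. With Step 1, this shows that $G$ is carried by $[L,x_1]\cup(x_2,\infty)$. Hence on $(x_1,x_2)$ the function $V_G$ has the finite continuous derivative
$$\psi(x)=\int U_x(x,\theta)\,dG(\theta).$$
By Assumption 2.2(3), $\psi$ is a strictly convex function of $\chi(x)$.

Since $x_1\in M(y)$, we have $\int_{x_1}^x(\psi-y)\le0$, so $\liminf_{x\downarrow x_1}\psi(x)\le y$. As $x\uparrow x_2$, the term $k(m(x)-m(\theta))$ converges boundedly for $\theta\le x_1$ and increases for $\theta>x_2$. Therefore
$$\psi(x_2-)=\int U_x(x_2,\theta)\,dG(\theta)\le y$$
by (3.2). Convexity gives $\psi\le y$ on $(x_1,x_2)$, and strict convexity excludes $\psi\equiv y$. Thus $V_G(x_2)-V_G(x_1)<y(x_2-x_1)$, which contradicts $x_1,x_2\in M(y)$.

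*Step 3.* Every $M(y)$ is now a singleton, so $I$ is continuous. It is strictly decreasing, because $\xi$ has full support and $G$ has no atoms. By Lemma 3.1(i), its range is $(L,\infty)$. So $V_G$ has, at each $x>L$, a supporting line from above whose slope $I^{-1}(x)$ is continuous and strictly decreasing in $x$. It follows that $V_G$ is strictly concave, with $V_G'=I^{-1}$. Consequently $G(x)=1-F(V_G'(x)/\beta)$. By Tonelli's theorem, the left side of (3.1) equals $V_G'(x)$ almost everywhere. □

To compare two solutions of (3.1), we factor the kernel $k$. We use the operators
$$\mathcal D_\pm f(y)=\alpha_\pm f(y)\pm d_\pm f'(y)+\int_0^\infty[f(y)-f(y\mp s)]\,N_\pm(ds),\tag{3.3}$$
where $\alpha_\pm,d_\pm\ge0$ and $N_\pm$ are positive measures with $\int\min(1,s)N_\pm(ds)<\infty$. Note that $\mathcal D_-f(y)$ involves only the values of $f$ on $[y,\infty)$.

**Lemma 3.4.** *There are operators of the form (3.3), with $N_+$ having a strictly positive density, and a constant $\alpha_0\ge0$, with the following property. For every smooth, compactly supported probability density $\eta$ with distribution function $\bar\eta$, the function $k*\eta$ and its derivatives are bounded, $(k*\eta)'\in L^1(\mathbb R)$, and*
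$$\mathcal D_-(k*\eta)=\mathcal D_+\bar\eta+\alpha_0.\tag{3.4}$$

*Proof.* See Appendix. □

For (2.3) with $\gamma_1=\gamma_2$, the operators $\mathcal D_\pm$ are multiples of one-sided fractional derivatives. The useful feature of (3.4) is that both operators satisfy Kato's inequality, whatever the degree of loss aversion.

**Proposition 3.5.** *Let $X_1$ and $X_2$ be personal equilibria for the same market, utility and guarantee, with possibly different budgets. Then $X_1\le X_2$ almost surely or $X_1\ge X_2$ almost surely.*

*Proof.* See Appendix. □

We can now state the main result.

**Theorem 3.6.** *Let Assumption 2.2 hold and let $w>Le^{-rT}$.*

*(i) There is exactly one personal equilibrium $X^*$, up to almost sure equality.*

*(ii) $X^*$ is a continuous, strictly decreasing function of $\xi$ with range $(L,\infty)$. In particular, $P(X^*=L)=0$.*

*(iii) The distribution function of $X^*$ is the only continuous $G$, with $G(L)=0$ and $0<G<1$ on $(L,\infty)$, that satisfies (3.1) almost everywhere for some $\beta>0$ together with*
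$$E[\xi\,G^{-1}(1-F(\xi))]=w.$$

*(iv) $X^*$ is nondecreasing in $w$, state by state.*

*Proof.* Existence is Proposition 3.2. Two equilibria with budget $w$ are ordered by Proposition 3.5, and both cost $w$ by Lemma 3.1(ii). Hence they coincide. The same ordering gives (iv). Proposition 3.3 gives (ii) and shows that the equilibrium distribution has the properties in (iii).

Conversely, let $G$ be as in (iii). Then $V_G'=\beta F^{-1}(1-G)$, so $V_G$ is concave. The payoff $X=G^{-1}(1-F(\xi))$ has distribution $G$, costs $w$, and satisfies $V_G'(X)=\beta\xi$. It is therefore an equilibrium. □

**Remark 3.7.** With a fixed reference point, the optimal wealth in Dong et al. (2021) has two or three regions, including a gap and an atom at $L$. In equilibrium it has a single region, for every $a>0$. The manager acts as an expected utility maximizer with the strictly concave utility $V_G$, which satisfies $V_G'(L+)=\infty$.

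The proof uses only that $F$ is continuous and strictly increasing on $(0,\infty)$, that $E[\xi]<\infty$, and that $E[\xi^{-n}]<\infty$ for all $n$. So Theorem 3.6 holds in every complete market with these properties, provided $w>LE[\xi]$.

**Proposition 3.8.** *In the setting of Theorem 3.6, write $X^*=I(\beta\xi)$. For $t<T$, put $\tau=T-t$ and*
$$\Xi(t,z)=\beta\xi(t)e^{-(r-\vartheta^2/2)\tau-\vartheta\sqrt\tau z},$$
*and let $\varphi$ be the standard normal density. The equilibrium wealth process and strategy are*
$$X^*(t)=e^{-r\tau}\int_{\mathbb R}I(\Xi(t,z))\varphi(z)\,dz-H(t),\qquad
\pi^*(t)=\frac{e^{-r\tau}}{\sigma\sqrt\tau}\int_{\mathbb R}I(\Xi(t,z))\,z\varphi(z)\,dz>0.$$
*Moreover, $\sqrt\tau\,\pi^*(t)\to0$ as $\tau\to0$, uniformly for $\xi(t)$ in compact subsets of $(0,\infty)$.*

*Proof.* The first formula is the risk-neutral price of $X^*$ minus $H(t)$. Shifting $W(t)$ by $\delta$ has the same effect as shifting $z$ by $\delta/\sqrt\tau$. Differentiating the Gaussian kernel and comparing with (2.1) gives $\pi^*$. It is positive because $I(\Xi(t,z))$ is strictly increasing in $z$. The limit follows from the continuity of $I$, the bound in Lemma 3.1(i), and $\int z\varphi(z)dz=0$. □

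With a fixed reference point, $I$ has a jump. The same formula then gives a stock position of exact order $(T-t)^{-1/2}$ at the critical state. This rate of explosion is absent in equilibrium.

## 4. Sensitivity analysis: the piecewise linear limit

Consider Case B of Example 2.3 with $B\ge1$. At $\gamma_1=\gamma_2=1$ the function $g$ is piecewise linear. Definition 2.4 still makes sense, but there may be several equilibria. We show that the limit of the unique equilibria picks one of them. Put
$$D(\zeta)=1+a(B-1)F(\zeta),\qquad \Lambda(\zeta)=\inf_{\zeta'\ge\zeta}\frac{\zeta'}{D(\zeta')}.$$

**Theorem 4.1.** *In Case B with $B\ge1$, fix all parameters except the exponents. Let $X_n=f_n(\xi)$ be the equilibrium for exponents $(\gamma_{1,n},\gamma_{2,n})\to(1,1)$. Then $f_n$ converges pointwise to*
$$f(\zeta)=\max\big\{L,\ (\beta\Lambda(\zeta))^{-1/(1-p)}\big\},\tag{4.1}$$
*where $\beta$ is the unique solution of $E[\xi f(\xi)]=w$. The payoff $f(\xi)$ is a personal equilibrium of the piecewise linear model.*

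*Proof.* We may assume that all exponents exceed $1/2$. The bound $\Theta=(1+B)(\Delta+\sqrt\Delta)$ then works for every $n$. By (2.5), any subsequence has a further subsequence along which the distributions $G_n$ of $X_n$ converge weakly to some $G$. The integrands in (2.4) are bounded and converge locally uniformly in $\theta$. So the corresponding utilities converge pointwise to
$$V(x)=\int_L^xu'(s)\,[1+a(B-1)(1-G(s))]\,ds.$$
This is $V_G$ for the piecewise linear model, and it is strictly concave. By Lemma 3.1(iii), we may assume that $\beta_n\to\beta$ and that $f_n(\zeta)\to f(\zeta):=I_V(\beta\zeta)$ for every $\zeta$. The function $f$ is continuous and nonincreasing. The payoff $f(\xi)$ has distribution $G$, so it is an equilibrium.

It remains to identify $f$. By (3.2),
$$\beta_n\zeta\ge u'(f_n(\zeta))\Big[b+a\int k_n\big(u(f_n(\zeta))-u(f_n(\zeta'))\big)\,dF(\zeta')\Big].$$
For fixed $\zeta'$, the argument of $k_n$ is bounded in $n$. It is positive if $\zeta'>\zeta$ and negative if $\zeta'<\zeta$. The lower limit of the integrand is therefore at least $1$ in the first case and at least $B$ in the second. Fatou's lemma gives $u'(f(\zeta))\le\beta\zeta/D(\zeta)$. Since $u'\circ f$ is nondecreasing,
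$$u'(f(\zeta))\le\beta\Lambda(\zeta).\tag{4.2}$$

Suppose now that $f(\zeta)=x>L$, and let $\zeta^*\ge\zeta$ be the largest point at which $f$ equals $x$. Then $P(f(\xi)\ge x)=F(\zeta^*)$, and optimality gives
$$\beta\zeta^*\le V'(x-)=u'(x)D(\zeta^*).$$
Hence $u'(x)\ge\beta\Lambda(\zeta)$, so (4.2) is an equality. This proves (4.1).

The cost of (4.1) is strictly decreasing in $\beta$ while it exceeds $Le^{-rT}$. Thus the limit does not depend on the subsequence. □

**Remark 4.2.** The selection is not vacuous. Take $L=0$ and $0<p<1$, and suppose that $\zeta/D(\zeta)$ is not monotone. This happens when $B>1$ and $\vartheta\sqrt T$ is small. In (4.1), replace $\Lambda$ by $\bar\Lambda(\zeta)=\sup_{\zeta'\le\zeta}\zeta'/D(\zeta')$ and adjust $\beta$ to the budget.

At both ends of each level interval $[\zeta_*,\zeta^*]$ of $\bar\Lambda$, we have $\bar\Lambda=\zeta/D$. So the superdifferential of $V_G$ at the corresponding wealth is $[\beta\zeta_*,\beta\zeta^*]$, and the new payoff is also an equilibrium. It differs from (4.1), because $\bar\Lambda\ne\Lambda$ while $\bar\Lambda/\Lambda\to1$ at zero.

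This is an instance of the multiplicity found by Guasoni and Meireles-Rodrigues (2024). The example satisfies all of Assumption 2.2 except $k(0+)=\infty$, so that condition cannot be dropped from Theorem 3.6.

## 5. Conclusions

We have let the reference point of a weighted utility be the manager's own expectation. In the Black–Scholes market and under Assumption 2.2, this determines a unique investment strategy. Infinite marginal utility for small gains removes the atoms, convex marginal utility removes the gaps, and complete monotonicity prevents two equilibria from crossing. With CRRA utility and loss aversion, the piecewise linear limit selects the explicit payoff (4.1).

Two questions are left open. We have not determined how the equilibrium depends on the weight $a$. The argument also relies on completeness, and we do not know whether uniqueness survives when contributions carry unhedgeable risk.

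## 6. Appendix

### The proof of Lemma 3.1

(i) Every $x\in M_V(y)$ satisfies $y(x-L)\le\Theta(x)$. Hence
$$x\le\bar x(y):=\sup\{x\ge L:\ y(x-L)\le\Theta(x)\}\le C(1+y^{-1/(1-q)}),$$
and $\bar x(y)\downarrow L$ as $y\to\infty$. The same bound shows that $M_V(y)$ is nonempty and compact.

Adding the optimality inequalities for $x\in M_V(y)$ and $x'\in M_V(y')$ gives $(y'-y)(x-x')\ge0$. In particular, apart from countably many $y$, the set $M_V(y)$ is a singleton and $I_V$ is continuous at $y$. If $I_V(y)\le R$ for arbitrarily small $y$, then $V(R)\ge V(R+1)$, which is false. So $I_V(0+)=\infty$.

(ii) Put $C_V(\beta)=E[\xi I_V(\beta\xi)]$. By (i) and dominated and monotone convergence, $C_V$ is continuous and nonincreasing, with limits $\infty$ and $Le^{-rT}$. Hence a multiplier $\beta$ exists. For $X=I_V(\beta\xi)$ and $Y\in\mathcal X$,
$$V(Y)-\beta\xi Y\le V(X)-\beta\xi X.$$
Taking expectations gives $E[V(Y)]\le E[V(X)]$. Equality forces $Y\in M_V(\beta\xi)$ almost surely, and this set is almost surely a singleton.

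(iii) The functions are monotone and the limit is continuous, so $V_n\to V$ locally uniformly. Together with the bound $\bar x$, this gives $I_{V_n}(y_n)\to I_V(y)$ whenever $y_n\to y>0$ and $M_V(y)$ is a singleton. By dominated convergence, $C_{V_n}(\beta_n')\to C_V(\beta')$ whenever $\beta_n'\to\beta'>0$.

Choose $\beta'$ with $C_V(\beta')>w$. Then $\beta_n>\beta'$ for large $n$. The $\beta_n$ are also bounded above, because $E[\xi\bar x(\beta\xi)]\to Le^{-rT}<w$ as $\beta\to\infty$. Any convergent subsequence has the stated properties. □

### The proof of Lemma 3.4

By Bernstein's theorem, $k(\pm t)=\int_{[0,\infty)}e^{-st}\nu_\pm(ds)$ for $t>0$. Local integrability of $k$ gives $\int(1+s)^{-1}\nu_\pm(ds)<\infty$. Since $k(0+)=\infty$, we have $\nu_+((0,\infty))>0$. Define
$$K(\lambda)=\int\frac{\lambda}{s+\lambda}\,\nu_+(ds)+\int\frac{\lambda}{s-\lambda}\,\nu_-(ds),\qquad\lambda\notin\mathbb R.$$

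The function $k$ is the sum of an integrable function and a bounded function. So $k*\eta$ and its derivatives are bounded.

Write $\hat f(\omega)=\int e^{-i\omega y}f(y)dy$, and let $e_s(t)=e^{-st}1_{\{t>0\}}$. The function $(e_s*\eta)'=\eta-s\,e_s*\eta=e_s*\eta'$ has $L^1$ norm at most $\min(2,\|\eta'\|_1/s)$ and Fourier transform $\frac{i\omega}{s+i\omega}\hat\eta(\omega)$. The reflected exponential is treated in the same way, and $\eta$ may be replaced by $\eta'$. By Fubini's theorem, $(k*\eta)'$ and $(k*\eta)''$ are integrable, and $(k*\eta)'$ has Fourier transform $K(i\omega)\hat\eta(\omega)$.

We have $\operatorname{Im}\frac{\lambda}{s\pm\lambda}=\frac{s\operatorname{Im}\lambda}{|s\pm\lambda|^2}$, so $K$ maps the upper half-plane into itself. Its argument is then a harmonic function with values in $(0,\pi)$. The Poisson representation gives a real constant $C$ and a measurable $\delta:\mathbb R\to[0,1]$ with
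$$\log K(\lambda)=C+\int_{\mathbb R}\Big(\frac1{t-\lambda}-\frac t{1+t^2}\Big)\delta(t)\,dt,\qquad\operatorname{Im}\lambda>0.$$
Splitting the integral at zero yields $K(\lambda)=\phi_+(\lambda)/\phi_-(-\lambda)$, where
$$\phi_\pm(\lambda)=C_\pm\exp\int_0^\infty\Big(\frac t{1+t^2}-\frac1{t+\lambda}\Big)\delta(\mp t)\,dt,\qquad C_+=e^C,\quad C_-=1.$$
By conjugation, the factorization also holds in the lower half-plane.

Each $\phi_\pm$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Such a function is a complete Bernstein function (Schilling et al., 2012, Theorem 6.2). That is,
$$\phi_\pm(\lambda)=\alpha_\pm+d_\pm\lambda+\int_0^\infty(1-e^{-\lambda s})N_\pm(ds),\qquad\operatorname{Re}\lambda\ge0,\ \lambda\ne0,$$
where $\alpha_\pm,d_\pm,N_\pm$ are as in (3.3) and $N_\pm$ has a completely monotone density.

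Suppose that $N_+=0$. Then $\phi_+$ is affine, so $K$ extends continuously to $(-\infty,0)$ with real values. Hence
$$\int\frac{s\varepsilon}{(s-t)^2+\varepsilon^2}\,\nu_+(ds)\le\operatorname{Im}K(-t+i\varepsilon)\to0\quad(\varepsilon\downarrow0),$$
locally uniformly in $t>0$. This forces $\nu_+((0,\infty))=0$, a contradiction. So the density of $N_+$ is a nonzero completely monotone function, and is therefore strictly positive.

The operator $\mathcal D_\pm$ has Fourier symbol $\phi_\pm(\pm i\omega)$. Thus $\mathcal D_-(k*\eta)$ and $\mathcal D_+\bar\eta$ have integrable derivatives with the same Fourier transform $\phi_+(i\omega)\hat\eta(\omega)$, and they differ by a constant. As $y\to-\infty$, the second function vanishes, and the first tends to $\alpha_-k(-\infty)$ by dominated convergence. This proves (3.4) with $\alpha_0=\alpha_-k(-\infty)\ge0$. □

### The proof of Proposition 3.5

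*Step 1: change of variable.* Label the equilibria so that their multipliers satisfy $\beta_1\ge\beta_2$, and put $\kappa=\beta_1/\beta_2-1\ge0$. Let $J=(\ell,\bar\ell)=m((L,\infty))$, where $\bar\ell\le\infty$. Let $\Gamma_i$ be the distribution function of $m(X_i)$, and put
$$h=\Gamma_2-\Gamma_1,\qquad P_i=k*d\Gamma_i\in L^1_{\rm loc}(\mathbb R).$$
The function $h$ is continuous, has bounded variation, and vanishes outside $J$. By Lemma 3.1(i) and the concavity of $m$, each $m(X_i)$ is integrable. Hence $h\in L^1(\mathbb R)$.

For $y=m(x)\in J$, put $v(y)=bu'(x)/(am'(x))$ and $n(y)=1/(am'(x))$. If $\bar\ell<\infty$, put $v=0$ on $[\bar\ell,\infty)$. Then $v$ is nonnegative and nonincreasing on $(\ell,\infty)$, and (3.1) becomes
$$P_i+v=\beta_i\,n\,F^{-1}(1-\Gamma_i)\quad\text{a.e. on }J.$$
On $(\ell,\infty)$, define $Z=P_1-P_2-\kappa(P_2+v)$. Then
$$Z=\beta_1n\,[F^{-1}(1-\Gamma_1)-F^{-1}(1-\Gamma_2)]\quad\text{a.e. on }J.$$
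We use the right side as the version of $Z$ on $J$. With this choice, $Z$ is continuous on $(\ell,\infty)\setminus\{\bar\ell\}$, and it has the same sign as $h$ on $J$.

*Step 2: Kato's inequality for $\mathcal D_-$.* Let $\eta_\varepsilon$ be a standard even mollifier supported in $[-\varepsilon,\varepsilon]$. A superscript $\varepsilon$ denotes convolution with it. Convolving (3.4) with $d\Gamma_i$ gives
$$\mathcal D_-P_i^\varepsilon=\mathcal D_+\Gamma_i^\varepsilon+\alpha_0.$$
The right side is nonnegative, since $\Gamma_i^\varepsilon$ is nonnegative and nondecreasing. Fix $y_0>\ell$ and let $\varepsilon<y_0-\ell$. On $[y_0,\infty)$ we also have $\mathcal D_-v^\varepsilon\ge0$, since $v^\varepsilon$ is nonnegative and nonincreasing. Therefore
$$\mathcal D_-Z^\varepsilon\le-\mathcal D_+h^\varepsilon\quad\text{on }[y_0,\infty).\tag{6.1}$$

Let $\Psi$ be a convex $C^1$ function that vanishes on $(-\infty,0]$ and satisfies $0\le\Psi'\le1$. Put $f=\Psi(Z^\varepsilon)$. Convexity gives $\Psi(z)\le z\Psi'(z)$ and $\Psi(z)-\Psi(z')\le\Psi'(z)(z-z')$. Hence, by (6.1),
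$$\mathcal D_-f\le\Psi'(Z^\varepsilon)\,\mathcal D_-Z^\varepsilon\le-\Psi'(Z^\varepsilon)\,\mathcal D_+h^\varepsilon.\tag{6.2}$$
On $[y_0,\infty)$, the function $f$ is bounded and Lipschitz. It is also integrable, because
$$0\le f\le|P_1^\varepsilon-P_2^\varepsilon|=|(k*\eta_\varepsilon)'*h|.$$
In particular, $f(R)\to0$ as $R\to\infty$. By (3.3),
$$\int_{y_0}^R\mathcal D_-f\,dy\ge-d_-f(R)-\int_0^\infty\Big(\int_R^{R+s}f\,dy\Big)N_-(ds).$$
The inner integral is at most a constant times $\min(1,s)$, so the right side tends to zero as $R\to\infty$. Together with (6.2), this gives
$$\int_{y_0}^\infty\Psi'(Z^\varepsilon)\,\mathcal D_+h^\varepsilon\,dy\le0.\tag{6.3}$$

*Step 3: removing the mollifier.* Define
$$\rho(dy)=\alpha_+h(y)\,dy+d_+\,dh(y)+\Big(\int_0^\infty[h(y)-h(y-s)]N_+(ds)\Big)dy.$$
Since $\|h-h(\cdot-s)\|_1\le2\min(s,\|h\|_1)$, this is a finite signed measure. It has no atoms, and $\mathcal D_+h^\varepsilon=\rho*\eta_\varepsilon$.

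The left side of (6.3) is therefore the integral against $\rho$ of $\eta_\varepsilon*(1_{(y_0,\infty)}\Psi'(Z^\varepsilon))$. This function is bounded by one. As $\varepsilon\to0$, it converges to $1_{(y_0,\infty)}\Psi'(Z)$ everywhere except possibly at $y_0$ and $\bar\ell$. Let $\varepsilon\to0$, then let $\Psi'\to1_{(0,\infty)}$ pointwise, and finally let $y_0\downarrow\ell$. We obtain
$$\rho(A)\le0,\qquad A=\{y>\ell:\ y\ne\bar\ell,\ Z(y)>0\}.\tag{6.4}$$

*Step 4: Kato's inequality for $\mathcal D_+$.* By Step 1, $h\ge0$ on $A$ and $h\le0$ on $A^c$. The measure $dh$ is carried by $J$, and $A\cap J=\{h>0\}$ is a union of open intervals at whose ends $h$ vanishes. Hence $dh(A)=0$. For $s>0$,
$$\int_A[h(y)-h(y-s)]\,dy=\int_{\mathbb R}\big[h^+(y)1_{A^c}(y+s)+h^-(y)1_A(y+s)\big]dy.$$
So (6.4) implies
$$\int_0^\infty\int_{\mathbb R}\big[h^+(y)1_{A^c}(y+s)+h^-(y)1_A(y+s)\big]\,dy\,N_+(ds)\le0.$$

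Suppose that $h$ takes both signs. Then it is positive on one open interval and negative on another, and one of these lies to the left of the other. Since $N_+$ has a strictly positive density, the double integral is strictly positive, a contradiction.

Thus $\Gamma_1\le\Gamma_2$ everywhere or $\Gamma_1\ge\Gamma_2$ everywhere. By Proposition 3.3, $m(X_i)=\Gamma_i^{-1}(1-F(\xi))$, so $X_1$ and $X_2$ are ordered. □
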